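# Shared Training and Complexity Analysis of Support Vector Machine Regularization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tuning the penalty of a Support Vector Machine (SVM) requires solving its training problem many times. Whether the whole regularization path can be obtained at about the cost of one fit is an old question, and the known worst-case answer concerns exact solutions. This paper answers it for approximate solutions, with cost measured in products with the data matrix. For $n$ training points in the unit ball of $\mathbb R^p$, computing $\varepsilon$-optimal weight vectors for $N\le\varepsilon^{-1/2}$ penalties, each at least $\lambda$, is shown to take $\Theta(\min\{n,p,N^{2/3}(\lambda\varepsilon)^{-1/3}\})$ products. The entire path takes $\Theta(\min\{n,p,\lambda^{-1/3}\varepsilon^{-2/3}\})$ products. It is therefore polynomially more expensive than one fit and polynomially cheaper than a grid of separate fits. The upper bound is deterministic, the lower bound covers all adaptive randomized algorithms, and no logarithmic factor separates them. We also determine how many weight vectors are needed for their linear combinations to cover the path. Finally, we show that for a general convex loss accessed through subgradients, separate fitting on a grid is optimal.

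## I. Introduction

A linear SVM chooses its weight vector by minimizing the hinge loss on a training set plus a multiple of the squared norm of the weights [1]. The multiple is the *penalty*, and the minimizer as a function of the penalty is the *regularization path*.

The penalty is normally selected by comparing many trained classifiers, so the cost of the path matters as much as the cost of one fit. For the squared loss, one Krylov subspace serves every penalty [2]. The authors of [3] trace the piecewise linear SVM path exactly and report that this costs about as much as a single fit. The authors of [4] show that this fails in the worst case, since the exact path can have exponentially many bends. Learning only requires approximate solutions, however, and the study of approximate paths is proposed in [5].

Subsequent work has largely counted grid points. On a fixed range of penalties, $O(1/\varepsilon)$ solutions are shown in [6] to give an $\varepsilon$-accurate path. This is improved to $O(\varepsilon^{-1/2})$ in [7], and related bounds for other models appear in [8], [9]. The smoothing method of [10] fits one SVM with $O((\lambda\varepsilon)^{-1/2})$ matrix–vector products, so a grid of fits takes $O(\lambda^{-1/2}\varepsilon^{-1})$. The lower bounds in [6], [7] count the pieces of piecewise constant paths. They do not restrict methods that share work between penalties or combine trained weight vectors, and such methods do improve on grids for sufficiently smooth problems [11], [12]. To our knowledge, the cost of computing an approximate SVM path has remained open.

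Much more is known about the matrix–vector complexity of a single problem. Lower bounds are given for leading eigenspaces in [13], for least squares in [14], and for linear separability in [15]. The authors of [16] and [17] obtain faster methods, for quadratics and matrix games respectively, by learning the dominant directions of the matrix.

The first half of this paper adapts a technique of [17] to the path. The action of the data on a weight vector is split into a stored part, which can be reused freely, and an unknown remainder. A direction is moved into the stored part whenever the remainder is found to be large along it. The stored part does not depend on the penalty, and as a result $N$ fits cost only $N^{2/3}$ times as much as one.

The second half contains the main result, which is that this law is optimal. We construct a training set in which the penalty acts as a selector, with each of many penalties exposing a different null vector of one hidden Gaussian matrix. We then prove that finding a constant fraction of this null space costs, up to a constant, as much as reading the whole matrix. The proof extends the conditioning method of [14] from one small singular value to a whole subspace.

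The main contributions are

- The matrix–vector complexity of fitting $N$ SVMs, and of the entire path, up to absolute constants in all parameters
- A query lower bound for finding many null vectors of a Gaussian matrix
- The number of weight vectors needed to cover the path by arbitrary linear combinations
- The subgradient complexity of the path for general Lipschitz convex losses

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For an $a\times b$ matrix with $a\le b$, $s_{\min}$ denotes its $a$-th largest singular value. The orthogonal projector onto a subspace $\mathcal E$ is $P_{\mathcal E}$, the coordinate vectors are $e_j$, and $x_+=\max\{x,0\}$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Shared Training Procedure

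Consider $n$ labeled points in the unit ball of $\mathbb R^p$. Let $z_i$ be the $i$-th point multiplied by its label $\pm1$, and let $Z\in\mathbb R^{n\times p}$ have rows $z_i^T$. The SVM objective with penalty $\mu>0$ is

$$
F_\mu(w)=f(w)+\frac\mu2\|w\|^2,\qquad f(w)=\frac1n\sum_{i=1}^n(1-z_i^Tw)_+ .
$$

Denote its minimizer by $w_\mu$ and its minimum by $V(\mu)$. An *$\varepsilon$-solution* at $\mu$ is a vector $w$ with $F_\mu(w)\le V(\mu)+\varepsilon$. Note that

$$
f\text{ is convex, nonnegative and 1-Lipschitz, and } f(0)\le1, \tag{1}
$$

and that strong convexity gives

$$
F_\mu(w)-V(\mu)\ge\frac\mu2\|w-w_\mu\|^2. \tag{2}
$$

A *query* specifies $u\in\mathbb R^n$ and $v\in\mathbb R^p$ and returns $Z^Tu$ and $Zv$. It can be answered in one sweep over the data. As in [13]–[15], only queries are counted, and computation on their answers is free.

### A. Finitely Many Penalties

Let $A=Z/\sqrt n$, so that $\|A\|_F\le1$. Let $c=n^{-1/2}(1,\dots,1)^T$ and $\mathcal A=[0,n^{-1/2}]^n$, which lies in the unit ball. Then

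$$
F_\mu(w)=\max_{\alpha\in\mathcal A}\mathcal L(w,\alpha),\qquad 
\mathcal L(w,\alpha)=\frac\mu2\|w\|^2+c^T\alpha-\alpha^TAw .
$$

The procedure stores a matrix $M$, initially zero. Write $B=A-M$ for the remainder. One query gives one product with $B$ and one with $B^T$.

Fix $\sigma,R>0$. A *step* from $(w_t,\alpha_t)\in\mathbb R^p\times\mathbb R^n$ first computes the saddle point $(\hat w,\hat\alpha)$, over $\mathbb R^p\times\mathcal A$, of

$$
\frac\mu2\|w\|^2+c^T\alpha-\alpha^TMw-\alpha_t^TBw-\alpha^TBw_t
+\frac{\sigma}{2R}\|w-w_t\|^2-\frac{\sigma R}{2}\|\alpha-\alpha_t\|^2. \tag{3}
$$

This function is strongly convex in $w$ and strongly concave in $\alpha$, and it is known after one query. With $v=\hat w-w_t$ and $u=\hat\alpha-\alpha_t$, a second query gives $Bv$ and $B^Tu$. There are three cases.

1. If $\|Bv\|>\sigma\|v\|$, the step is *rejected* and $Bvv^T/\|v\|^2$ is added to $M$.
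2. Otherwise, if $\|B^Tu\|>\sigma\|u\|$, the step is *rejected* and $uu^TB/\|u\|^2$ is added to $M$.
3. Otherwise the step is *accepted*, and
$$
w_{t+1}=\hat w+\frac R\sigma B^Tu,\qquad \alpha_{t+1}=\hat\alpha-\frac1{\sigma R}Bv .
$$

A rejected step leaves $(w_t,\alpha_t)$ unchanged. The accepted step is the forward–backward–forward step of [18]. Testing smoothness, and charging each failure to the Frobenius norm, is the idea of [17].

**Lemma 1** *Each rejected step lowers $\|B\|_F^2$ by more than $\sigma^2$. If $\|w_0-w_\mu\|\le R$ and $\alpha_0=0$, then the average $\bar w$ of the vectors $\hat w$ over the first $T$ accepted steps satisfies $F_\mu(\bar w)-V(\mu)\le\sigma R/T$.*

**Proof:** In case 1, $B$ becomes $B(I-vv^T/\|v\|^2)$, so $\|B\|_F^2$ falls by $\|Bv\|^2/\|v\|^2>\sigma^2$. Case 2 is symmetric.

Now consider an accepted step. Write $\zeta=(w,\alpha)$, $H=\mathrm{diag}(R^{-1}I_p,RI_n)$ and $\|\zeta\|_H^2=\zeta^TH\zeta$. Let $g=(\nabla_w\mathcal L,-\nabla_\alpha\mathcal L)$, evaluated at $\hat\zeta=(\hat w,\hat\alpha)$. The corresponding vector for the function (3) equals $g+\sigma H(\zeta_{t+1}-\zeta_t)$. Convexity–concavity of $\mathcal L$ and the optimality condition for (3) give, for every $\zeta\in\mathbb R^p\times\mathcal A$,

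$$
\begin{aligned}
\mathcal L(\hat w,\alpha)-\mathcal L(w,\hat\alpha)
&\le g^T(\hat\zeta-\zeta)\le\sigma(\zeta_t-\zeta_{t+1})^TH(\hat\zeta-\zeta)\\
&=\frac\sigma2\Big(\|\zeta_t-\zeta\|_H^2-\|\zeta_{t+1}-\zeta\|_H^2+\|\zeta_{t+1}-\hat\zeta\|_H^2-\|\zeta_t-\hat\zeta\|_H^2\Big).
\end{aligned}
$$

Since the step was accepted,

$$
\|\zeta_{t+1}-\hat\zeta\|_H^2=\sigma^{-2}\big(R\|B^Tu\|^2+R^{-1}\|Bv\|^2\big)\le\|\zeta_t-\hat\zeta\|_H^2 .
$$

The last two terms can therefore be dropped. What remains does not involve $M$ and telescopes over accepted steps. Taking $w=w_\mu$ and using $\mathcal L(w_\mu,\hat\alpha)\le V(\mu)$, we obtain

$$
\mathcal L(\bar w,\alpha)-V(\mu)\le\frac{\sigma}{2T}\big(R^{-1}\|w_0-w_\mu\|^2+R\|\alpha\|^2\big)\le\frac{\sigma R}{T}.
$$

Maximizing over $\alpha\in\mathcal A$ completes the proof. ∎

Carrying $M$ from one penalty to the next gives the following theorem.

**Theorem 1** *For $\varepsilon\in(0,1)$ and penalties $\mu_1,\dots,\mu_J$, let $S=\sum_j(\mu_j\varepsilon)^{-1/2}$. A deterministic algorithm finds $\varepsilon$-solutions at all $J$ penalties using at most $22S^{2/3}+2J\log_2(2/\varepsilon)$ queries.*

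**Proof:** Fix a penalty $\mu$. The zero vector is a $1$-solution. Given a $2^{-i}$-solution, (2) allows us to apply Lemma 1 with $R=(2^{1-i}/\mu)^{1/2}$. Then $\lceil\sigma(2^{i+3}/\mu)^{1/2}\rceil$ accepted steps produce a $2^{-i-1}$-solution. Summing over all $i\ge0$ with $2^{-i}>\varepsilon$ gives at most $10\sigma(\mu\varepsilon)^{-1/2}+\log_2(2/\varepsilon)$ accepted steps.

The matrix $M$ is never reset, so there are at most $\sigma^{-2}$ rejected steps over all penalties together. Each step uses two queries, for a total of at most $2\sigma^{-2}+20\sigma S+2J\log_2(2/\varepsilon)$. Take $\sigma=S^{-1/3}$. ∎

### B. The Entire Path

To pass from a list to a continuum of penalties, we use a form of the grid argument of [7], [8].

**Lemma 2** *Let $f$ satisfy (1) and let $\varepsilon\le1$. An $\varepsilon$-solution at $\mu$ is a $6\varepsilon$-solution at every $\mu'\in[\mu,(1+\sqrt\varepsilon)\mu]$. The zero vector is an $\varepsilon$-solution at every $\mu\ge1/\varepsilon$.*

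**Proof:** Let $\hat w$ be the $\varepsilon$-solution. By (1) and (2), $\sqrt\mu\|\hat w\|\le2$ and $\sqrt\mu\|\hat w-w_\mu\|\le\sqrt{2\varepsilon}$. For any $w$, put $y=\sqrt\mu\|w-w_\mu\|$. Since $\|\hat w\|^2-\|w\|^2\le2\|\hat w\|\,\|\hat w-w\|$,

$$
F_{\mu'}(\hat w)-F_{\mu'}(w)\le\varepsilon-\frac{y^2}{2}+2\sqrt\varepsilon\,(\sqrt{2\varepsilon}+y)\le(3+2\sqrt2)\varepsilon .
$$

The second claim follows from $F_\mu(w)\ge f(0)-\|w\|+\mu\|w\|^2/2\ge F_\mu(0)-1/(2\mu)$. ∎

In what follows, $N=\infty$ denotes the task of returning an $\varepsilon$-solution at every $\mu\ge\lambda$, and

$$
N_\varepsilon=\min\{N,\varepsilon^{-1/2}\}.
$$

**Corollary 1** *Let $\lambda,\varepsilon\in(0,1/2]$ and $N\in\{1,2,\dots,\infty\}$. A deterministic algorithm finds $\varepsilon$-solutions at $N$ penalties in $[\lambda,\infty)$ using $O(N_\varepsilon^{2/3}(\lambda\varepsilon)^{-1/3})$ queries.*

**Proof:** If $N\le\varepsilon^{-1/2}$, apply Theorem 1. Here $S\le N(\lambda\varepsilon)^{-1/2}$, and the logarithmic term is absorbed because $N\le N^{2/3}\varepsilon^{-1/6}$.

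Otherwise, apply Theorem 1 with accuracy $\varepsilon/6$ to the grid

$$
\mu_j=\lambda\big(1+\sqrt{\varepsilon/6}\big)^j,\qquad j\ge0,\quad \mu_j\le1/\varepsilon. \tag{4}
$$

By Lemma 2, this covers every $\mu\ge\lambda$. A geometric sum gives $S=O(\lambda^{-1/2}\varepsilon^{-1})$, and $J=O(\varepsilon^{-1/2}\log\frac1{\lambda\varepsilon})$. Both terms of Theorem 1 are then $O(\lambda^{-1/3}\varepsilon^{-2/3})$. ∎

## III. Complexity Analysis of the Regularization Path

This section determines three measures of the cost of the path under the following assumptions.

- (a) $\lambda,\varepsilon\in(0,c_0]$, where $c_0>0$ is a sufficiently small absolute constant.
- (b) Algorithms may be adaptive and randomized, with no restriction on the form of their queries or outputs.
- (c) On every input, all requested $\varepsilon$-solutions must be returned correctly with probability at least $2/3$.

Some upper limit on $\lambda$ is necessary. For $\mu\ge1$, the solution is the scaled mean $w_\mu=(n\mu)^{-1}\sum_iz_i$, since none of its margins exceeds one. This vector is found with one query.

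### A. Number of Matrix–Vector Products

Let $Q_N$ be the smallest query budget that suffices for every list of at most $N$ penalties in $[\lambda,\infty)$ and every $n\times p$ matrix $Z$ with rows of norm at most one. Let $Q_\infty$ be the corresponding budget for the entire path.

**Theorem 2** *(Query complexity) Under (a)–(c), for all $n,p\ge1$ and $N\in\{1,2,\dots,\infty\}$,*

$$
Q_N=\Theta\left(\min\left\{n,\ p,\ \frac{N_\varepsilon^{2/3}}{(\lambda\varepsilon)^{1/3}}\right\}\right).
$$

*The lower bound uses only penalties in $[\lambda,6\lambda]$.*

**Proof:** The upper bound follows from Corollary 1 and the fact that $\min\{n,p\}$ queries reveal $Z$. For the lower bound, see Appendix B. ∎

For large $n$ and $p$, one fit thus costs $\Theta(\lambda^{-1/3}\varepsilon^{-1/3})$ and the path costs $\Theta(\lambda^{-1/3}\varepsilon^{-2/3})$. At fixed $\lambda$, the path costs the square of one fit. Paying the optimal single-fit price at each point of the grid (4) would cost order $\lambda^{-1/3}\varepsilon^{-5/6}$.

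The lower bound rests on the following fact, in which a query to $G$ returns $G^Tu$ and $Gv$.

**Lemma 3** *(Null space queries) There is an absolute constant $\nu_0$ with the following property. Let $G$ be an $m\times(m+\nu)$ Gaussian matrix, where $\nu\ge\nu_0$ is a multiple of $8$. Let an algorithm make at most $m/100$ queries to $G$, and let $\mathcal V$ be the span of its query vectors $v$. With probability at least $0.9$, every subspace $\mathcal E\subseteq\mathcal V$ of dimension $\nu/8$ satisfies*

$$
\|GP_{\mathcal E}\|>s_{\min}(G)/7 .
$$

**Proof:** See Appendix A. ∎

The exponent in Theorem 2 can be read off from this lemma. To fit in the unit ball, the hidden matrix must be scaled to Frobenius norm of order one, which leaves a smallest singular value of order $\nu m^{-3/2}$. Appendix B forces $\varepsilon$-solutions close to the null space when this value exceeds a multiple of $\sqrt{\lambda\varepsilon}$. With $\nu$ of order $N_\varepsilon$, this permits $m$ of order $N_\varepsilon^{2/3}(\lambda\varepsilon)^{-1/3}$.

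It is essential here that the number of queries in Lemma 3 is proportional to the dimension. Bounds that need a polynomially larger dimension, such as the eigenspace bound of [13], lose a power under this scaling.

### B. Number of Weight Vectors

One may hope to train a few classifiers and then reach every penalty by recombining their weight vectors. Let $\mathcal D(\lambda,\varepsilon)$ be the smallest integer such that, for every training set, some subspace of at most that dimension contains an $\varepsilon$-solution at every $\mu\ge\lambda$. The subspace may depend on the data in any way.

**Theorem 3** *(Dimension of the path) Under (a),*

$$
\mathcal D(\lambda,\varepsilon)=\Theta\left(\min\left\{\frac1\varepsilon,\ \sqrt{\frac{\log(1/\lambda)}{\varepsilon}}\right\}\right).
$$

**Proof:** See Appendix C. ∎

The upper bound is attained by a path that is piecewise constant on $[\lambda,1]$. Linear interpolation, splines of bounded degree and basis expansions therefore save at most a constant factor in the worst-case number of stored vectors.

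### C. Number of Subgradient Evaluations

The saving in Section II comes from the linear structure of the SVM. Suppose instead that $f$ is any function satisfying (1), in any dimension, and that a query returns its value and one subgradient at a chosen point. The algorithm must work for every valid choice of subgradients.

**Theorem 4** *(General convex losses) Under (a)–(c), the worst-case number of subgradient queries needed for $N\in\{1,2,\dots,\infty\}$ penalties in $[\lambda,\infty)$ is $\Theta(N_\varepsilon/(\lambda\varepsilon))$. In particular, the entire path takes $\Theta(\lambda^{-1}\varepsilon^{-3/2})$ queries.*

**Proof:** See Appendix D. ∎

The case $N=1$ is classical [19]. For larger $N$, the theorem shows that warm starts and reused cutting planes cannot improve on separate fits by more than a constant factor in the worst case.

## IV. Conclusion

We determined the number of matrix–vector products needed to train an SVM at many penalties. The cost grows as the two-thirds power of the number of penalties until that number reaches $\varepsilon^{-1/2}$, at which point the entire path is available. We also found the dimension of an approximate path, and showed that the saving disappears for general convex losses accessed through subgradients.

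These results count accesses to the data. They do not bound the arithmetic spent on the subproblems (3), and the constants have not been optimized. The lower bounds concern producing all requested classifiers. Selecting a penalty without producing them is a different task and is not addressed here.

## Appendix A: Analysis of Null Space Queries

The proof of Lemma 3 uses two facts.

First, let $H$ be an $a\times(a+b)$ Gaussian matrix with $b>3$. Each diagonal entry of $(HH^T)^{-1}$ is the inverse squared distance from one row to the span of the others, and so is distributed as $1/\chi^2_{b+1}$. Its mean is $1/(b-1)$ and its variance is $2/((b-1)^2(b-3))$. By the triangle inequality for standard deviations and Chebyshev's inequality,

$$
\Pr\left[0.98\,\frac{a}{b-1}\le\operatorname{tr}(HH^T)^{-1}\le1.02\,\frac{a}{b-1}\right]\ge1-\frac{5000}{b-3}. \tag{5}
$$

Second, let $\mathcal U$ and $\mathcal V$ be the spans of the query vectors $u$ and $v$ of a deterministic adaptive algorithm. Conditionally on its transcript, $G-P_{\mathcal U^\perp}GP_{\mathcal V^\perp}$ is known, and the block of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is a Gaussian matrix. This follows by induction over the products. Given the past, a new product reveals at most one row or column of the remaining block, in a basis determined by the past. By rotational invariance, the rest of that block is Gaussian and independent of the revealed part.

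Now fix the internal randomness of the algorithm. Put $d=m+\nu$, $j=\nu/8$ and $q=\lfloor m/100\rfloor$. If $q<j$, there is nothing to prove. Otherwise, we may assume that $\dim\mathcal V=q$, since enlarging $\mathcal V$ only strengthens the conclusion. After the algorithm stops, make further products with $G^T$ so that

$$
G\mathcal V\subseteq\mathcal U,\qquad \dim\mathcal U=2q .
$$

Let $\mathcal E$ minimize $\|GP_{\mathcal E}\|$ among the $j$-dimensional subspaces of $\mathcal V$. It is determined by the transcript.

Rotate the rows of $G$ into a known block $G_{\mathcal U}$ with $2q$ rows and a block $G_\perp$ with $m-2q$ rows, corresponding to $\mathcal U$ and $\mathcal U^\perp$. Since $G\mathcal V\subseteq\mathcal U$, the block $G_\perp$ vanishes on $\mathcal V$. Its rows are therefore conditionally independent with law $\mathcal N(0,P_{\mathcal V^\perp})$.

Using only the transcript, choose a subspace

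$$
\mathcal K\subseteq\mathcal E^\perp\cap\ker G_{\mathcal U},\qquad\dim\mathcal K=d-2q-j,
$$

and let $W=G_\perp P_{\mathcal K}G_\perp^T$. Conditionally, $W$ has the law of $HCH^T$, where $H$ is an $(m-2q)\times(d-2q-j)$ Gaussian matrix and $0\preceq C\preceq I$ is fixed. Note that $HCH^T\preceq HH^T$. We interpret the trace of the inverse of a singular matrix as $+\infty$.

Apply (5) to $H$ and to $G$. For $\nu_0$ large, with probability at least $0.9$,

$$
\operatorname{tr}W^{-1}\ge0.98\,\frac{m-2q}{7\nu/8-1}\ge1.09\,\frac m{\nu-1},
\qquad
\operatorname{tr}(GG^T)^{-1}\le1.02\,\frac m{\nu-1}. \tag{6}
$$

Suppose that (6) holds and that $\|GP_{\mathcal E}\|\le s_{\min}(G)/7$. Then $GP_{\mathcal E}G^T\preceq GG^T/49$, so

$$
GP_{\mathcal E^\perp}G^T\succeq\frac{48}{49}\,GG^T\succ0 .
$$

In particular, $G_{\mathcal U}P_{\mathcal E^\perp}$ has full row rank, so $\mathcal K$ is all of $\mathcal E^\perp\cap\ker G_{\mathcal U}$. Hence $W$ is the Schur complement of the $\mathcal U$ block of $GP_{\mathcal E^\perp}G^T$, and $W^{-1}$ is a principal block of the inverse of that matrix. It follows that

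$$
\operatorname{tr}W^{-1}\le\frac{49}{48}\operatorname{tr}(GG^T)^{-1}\le1.05\,\frac m{\nu-1},
$$

which contradicts (6). Since $\mathcal E$ was a minimizer, the lemma follows. ∎

## Appendix B: Derivation of the Query Lower Bound

### A. Construction of the Training Set

Let $\lambda\le10^{-3}$, let $k\le d$ be positive integers, and let $0<r\le1/(5k)$. Let $a_1,\dots,a_\ell\in\mathbb R^d$ have norm at most $1/2$. Define

$$
\Psi(x)=\frac1\ell\sum_{i=1}^\ell|a_i^Tx|,
$$

and let $P$ be the orthogonal projector onto $\{x:\Psi(x)=0\}$. For $1\le i\le k$, put

$$
t_i=1+\frac ik,\qquad \tau_i=1+\frac{i-1/2}{k},\qquad 
g_i=\begin{cases}e_i-e_{i+1},&i<k,\\ e_k,&i=k.\end{cases}
$$

The training set lies in $\mathbb R\times\mathbb R\times\mathbb R^d$ and has six groups. Each group contains the same fraction $\beta\in[1/12,1/6]$ of the rows, and all remaining rows are zero. With $\gamma=2\sqrt{\lambda/\beta}$, the rows of each group are divided equally among the following vectors.

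| Group | Rows | Purpose |
|---|---|---|
| 1, 2 | $(1/2,\,0,\,0)$ | Fix the first coordinate |
| 3 | $(-1/2,\,0,\,0)$ | Fix the first coordinate |
| 4 | $(1/2,\,0,\,\pm a_i)$, $i\le\ell$ | Add a multiple of $\Psi$ to the loss |
| 5 | $(0,\,\gamma/2,\,0)$ | Tie the second coordinate to the penalty |
| 6 | $(0,\,\gamma/t_i,\,\gamma kr\,g_i)$, $i\le k$ | Select a direction $e_j$ |

Since $\gamma^2\le48\lambda$, every row has norm at most one. For $1\le j\le k$, define

$$
\theta_j=\frac\beta{\tau_j}\Big(\frac12+\frac1k\sum_{i\ge j}\frac1{t_i}\Big),\qquad
\mu_j=\gamma^2\theta_j,\qquad r_j=\frac{\beta r}{\theta_j}.
$$

Then $\theta_j\in[\beta/4,3\beta/2]$, $\mu_j\in[\lambda,6\lambda]$ and $r_j\in[2r/3,4r]$. The penalties $\mu_j$ do not depend on the vectors $a_i$.

Write weight vectors as $w=(2b,\tau/\gamma,x/\gamma)$. Let $w_j^\circ$ be the vector with $b=1$, $\tau=\tau_j$ and $x=r_jPe_j$.

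**Lemma 4** *For every $w$ and every $j\le k$,*

$$
F_{\mu_j}(w)-F_{\mu_j}(w_j^\circ)\ge\frac{\theta_j}2\|x-r_jPe_j\|^2-\beta r\|(I-P)x\|+\frac{\beta}{2\gamma}\Psi(x). \tag{7}
$$

**Proof:** The penalty term equals $2\mu_jb^2+\theta_j(\tau^2+\|x\|^2)/2$. We bound each part of the objective from below, with equality at $w_j^\circ$.

Groups 1–3 contribute $\beta[2(1-b)_++(1+b)_+]\ge\beta(2+|b-1|)$. Keeping the larger hinge of each pair, group 4 contributes at least $\beta\Psi(x)/(2\gamma)-\beta|b-1|/2$. Also, $2\mu_jb^2\ge2\mu_j-4\mu_j|b-1|$ and $4\mu_j\le\beta/2$. These terms sum to at least

$$
2\beta+2\mu_j+\frac\beta{2\gamma}\Psi(x),
$$

with equality at $w_j^\circ$.

Groups 5 and 6 contribute

$$
\beta\Big(1-\frac\tau2\Big)_++\frac\beta k\sum_{i=1}^k\Big(1-\frac\tau{t_i}-kr\,g_i^Tx\Big)_+ . \tag{8}
$$

Replace the hinges with $i<j$ by zero and all other hinges by their arguments. Since $\sum_{i\ge j}g_i=e_j$, the resulting lower bound is a constant minus $\theta_j\tau_j\tau+\beta r\,e_j^Tx$.

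This bound is also exact at $w_j^\circ$. Indeed, $\tau_j<2$, and $1-\tau_j/t_i$ is at least $1/(4k)$ for $i\ge j$ and at most $-1/(4k)$ for $i<j$. The remaining term cannot change these signs, because

$$
|kr\,g_i^T(r_jPe_j)|\le4\sqrt2\,kr^2<\frac1{4k}.
$$

Finally, $\theta_j\tau^2/2-\theta_j\tau_j\tau$ is minimized at $\tau_j$, and $\beta r=\theta_jr_j$ gives

$$
\frac{\theta_j}2\|x\|^2-\beta r\,e_j^Tx
=\frac{\theta_j}2\|x-r_jPe_j\|^2-\beta r\,e_j^T(I-P)x-\frac{\theta_jr_j^2}2\|Pe_j\|^2 .
$$

Subtracting the value at $w_j^\circ$ proves (7). ∎

### B. Recovery of the Hidden Null Space

We use three published facts.

- **(F1)** [20, Thm. II.13] For $a\le b$, all $a$ singular values of an $a\times b$ Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** [21, Prop. 10.2] For $a,b\ge2$, an $a\times(a+b)$ Gaussian matrix satisfies $\mathbb E[1/s_{\min}]\le e\sqrt{a+b}/b$.
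- **(F3)** [22] There is an absolute constant $c_K>0$ such that, for every $m$, some orthogonal matrix $O$ satisfies $\|y\|_1+\|Oy\|_1\ge c_K\sqrt m\,\|y\|$ for all $y\in\mathbb R^m$.

**Lemma 5** *There are an absolute even integer $k_0$ and an absolute constant $c_1\in(0,1)$ with the following property. Let $\lambda\le10^{-3}$, let $k\ge k_0$ be even, and let $m$ be a multiple of $k$. If*

$$
k\le c_1\varepsilon^{-1/2},\qquad 200k\le m\le\min\Big\{\frac n{24},\ \frac p2,\ \frac{c_1k^{2/3}}{(\lambda\varepsilon)^{1/3}}\Big\}, \tag{9}
$$

*then $Q_k>m/200$.*

**Proof:** Set $\nu=4k$, $d=m+\nu$, $\delta=2^{-14}$ and $r=\sqrt\varepsilon/\delta$. Taking $c_1\le\delta/5$ ensures that $r\le1/(5k)$.

*1) The hidden matrix:* Let $G$ be an $m\times d$ Gaussian matrix, let $G_2$ consist of its last $d-k$ columns, and put $s=s_{\min}(G_2)$. Define

$$
D=\mathrm{diag}\big(\sqrt{\nu/d}\,I_k,\ I_{d-k}\big),\qquad P=P_{\ker GD}.
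$$

The rescaling by $D$ gives the null space a constant overlap with $e_1,\dots,e_k$. Both $GG^T$ and $GD^2G^T$ dominate $G_2G_2^T$, so

$$
s\le s_{\min}(G),\qquad \|(I-P)x\|\le\|GDx\|/s\quad\text{for all }x. \tag{10}
$$

Let $E_k=[e_1,\dots,e_k]\in\mathbb R^{d\times k}$. We claim that, for $k_0$ large, with probability at least $0.9$,

$$
\|G\|\le3\sqrt d,\qquad s\ge\frac{k}{20\sqrt d},\qquad \|DPE_ky\|\ge\frac{\|y\|}{128}\quad\text{for all }y\in\mathbb R^k. \tag{11}
$$

The first inequality fails with probability $e^{-\Omega(k)}$ by (F1). The second fails with probability at most $0.05$ by (F2) and Markov's inequality, since $G_2$ is $m\times(m+3k)$.

For the third, rotational invariance shows that $\ker G$ has the law of the range of a $d\times\nu$ Gaussian matrix $\Gamma$. Thus $\ker GD$ has the law of the range of $Y=D^{-1}\Gamma/\sqrt d$. The top block $Y_1$ of $Y$ is a $k\times4k$ Gaussian matrix divided by $\sqrt{4k}$. The bottom block $Y_2$ is a $(d-k)\times4k$ Gaussian matrix divided by $\sqrt d$.

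By (F1) and $d\ge204k$, the singular values of both blocks lie in $[1/4,2]$ except with probability $e^{-\Omega(k)}$. In that case $\|Y^TY\|\le8$. The last $d-k$ coordinates of $DPE_ky$ equal $Y_2(Y^TY)^{-1}Y_1^Ty$, whose norm is at least $\frac14\cdot\frac18\cdot\frac14\|y\|$. This proves (11).

*2) The training set:* Let $o_1,\dots,o_{2m}$ be the rows of $I_m$ and of the matrix $O$ in (F3), written as column vectors. Use the construction of Appendix B-A with

$$
a_i=\frac{DG^To_i}{6\sqrt d},\qquad i=1,\dots,2m .
$$

These vectors have norm at most $1/2$ when $\|G\|\le3\sqrt d$, and the zero set of $\Psi$ is $\ker GD$. Give each group $4m\lfloor n/(24m)\rfloor$ rows, so that $\beta\in[1/12,1/6]$. Pad with zero columns to dimension $p$. The extra coordinates only add a nonnegative penalty, so (7) remains valid.

Only group 4 depends on $G$, and one query to $Z$ can be answered with one query to $G$. By (F3),

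$$
\frac\beta{2\gamma}\Psi(x)\ge\rho\|GDx\|,\qquad \rho=\frac{\beta c_K}{24\gamma d}=\Omega\Big(\frac1{d\sqrt\lambda}\Big).
$$

Under (9) and (11), we have $\rho s=\Omega(kd^{-3/2}\lambda^{-1/2})=\Omega(c_1^{-3/2}\sqrt\varepsilon)$. We can therefore fix $c_1$ so small that

$$
\rho s\ge2\beta r. \tag{12}
$$

*3) From solutions to null vectors:* Suppose that $Q_k\le m/200$. Run the corresponding algorithm on this training set with penalties $\mu_1,\dots,\mu_k$, stopping it at its budget if the input is not admissible. With probability at least $2/3-0.1$, (11) holds and all outputs are $\varepsilon$-solutions. We work on this event.

Let $x^{(j)}$ be the $x$ part of the $j$-th output. Combining (7), (10) and (12) gives

$$
\frac{\theta_j}2\|x^{(j)}-r_jPe_j\|^2+\frac\rho2\|GDx^{(j)}\|\le\varepsilon=\delta^2r^2 .
$$

Using $\theta_jr_j=\beta r$, $r_j\ge2r/3$, $\beta\ge1/12$ and (12), we obtain

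$$
\|x^{(j)}/r_j-Pe_j\|\le6\delta,\qquad \|GDx^{(j)}/r_j\|\le18\delta^2s\le6\delta s .
$$

Let $X\in\mathbb R^{d\times k}$ have columns $Dx^{(j)}/r_j$, and put $\Delta=X-DPE_k$. Since $\|D\|\le1$, the positive semidefinite matrix

$$
\Delta^T\Delta+s^{-2}X^TG^TGX
$$

has trace at most $72\delta^2k$. Its $k/2$ smallest eigenvalues are therefore at most $144\delta^2$. For $y$ in the span of the corresponding eigenvectors, (11) gives

$$
\|GXy\|\le12\delta s\|y\|,\qquad \|Xy\|\ge\Big(\frac1{128}-12\delta\Big)\|y\|\ge84\delta\|y\| .
$$

Hence the range of $X$ contains a subspace $\mathcal E$ of dimension $k/2=\nu/8$ with $\|GP_{\mathcal E}\|\le s/7\le s_{\min}(G)/7$.

The matrix $X$ is computable from the outputs. Querying its columns brings the number of queries to $G$ to at most $m/200+k\le m/100$, and places $\mathcal E$ in the span of the query vectors. By Lemma 3, such a subspace exists with probability at most $0.1$. This contradicts the probability $2/3-0.1$ obtained above. ∎

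### C. Choice of Parameters

We now complete the proof of Theorem 2. Let $q_*$ be the minimum in its statement.

First, $Q_N\ge1$. Indeed, the training sets with all rows equal to $e_1$ and with all rows equal to $-e_1$ both have $V(\lambda)\le\lambda/2$. Their losses sum to at least $2$ at every $w$, so they have no common $\varepsilon$-solution.

Let $m_0=c_2q_*$ for a small absolute constant $c_2\le1/24$. If $m_0<200k_0$, then $q_*=O(1)$ and $Q_N\ge1$ suffices. Otherwise, let $k$ be the largest even integer not exceeding

$$
\min\big\{\max\{N,k_0\},\ c_1\varepsilon^{-1/2},\ m_0/200\big\}.
$$

For $c_0$ small, $k\ge k_0$. Let $m$ be the largest multiple of $k$ not exceeding $m_0$. Then $m\ge200k$ and $m\ge m_0/2$.

Only the last bound in (9) remains to be checked. Either $k\ge c_1N_\varepsilon/2$ or $k\ge m_0/400$. In the first case, the bound holds if $c_2\le c_1(c_1/2)^{2/3}$. In the second, it holds if $c_2\le c_1^3/400^2$, because $q_*\le1/(\lambda\varepsilon)$. Lemma 5 now gives $Q_k=\Omega(q_*)$.

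If $N\ge k$, then $Q_N\ge Q_k$ and we are done. Otherwise $k=k_0$. For each of the $k_0$ penalties, run a single-penalty algorithm $\lceil\log_3(3k_0)\rceil$ times, evaluate each output with one query, and keep the best. The total failure probability is at most $1/3$. Hence $Q_{k_0}=O(Q_1+1)=O(Q_N)$, which completes the proof. ∎

## Appendix C: Derivation of the Dimension of the Path

### A. Upper Bound

The function $V$ is continuous and nondecreasing, takes values in $[0,1]$, and tends to $1$. Cover $[0,1]$ by $\lceil1/\varepsilon\rceil$ closed intervals of length $\varepsilon$, and consider the preimage in $[\lambda,\infty)$ of one of them. If it has a right endpoint $\mu'$, then every $\mu$ in it satisfies $F_\mu(w_{\mu'})\le V(\mu')\le V(\mu)+\varepsilon$. If it is unbounded, the zero vector is an $\varepsilon$-solution throughout. Thus $\mathcal D\le\lceil1/\varepsilon\rceil$.

For the other bound, let $\mu\le\mu'$. The vector $(\mu'-\mu)w_\mu$ is a subgradient of $F_{\mu'}$ at $w_\mu$, so strong convexity gives

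$$
F_{\mu'}(w_\mu)-V(\mu')\le\frac{(\mu'-\mu)^2\|w_\mu\|^2}{2\mu'} .
$$

Put $E_\mu=\mu\|w_\mu\|^2$. Since $\|w_\mu\|$ is nonincreasing in $\mu$, the exact solutions at $1+\lfloor\sqrt{E_\mu/\varepsilon}\rfloor$ equally spaced penalties cover $[\mu,2\mu]$. Moreover,

$$
V(\mu/2)\le F_{\mu/2}(w_\mu)=V(\mu)-E_\mu/4,
$$

so $\sum_{i\ge0}E_{2^i\lambda}\le4$.

Let $L=\lceil\log_2(1/\lambda)\rceil$. By the Cauchy–Schwarz inequality, $L+2\sqrt{L/\varepsilon}$ vectors cover $[\lambda,1]$. Multiples of $\sum_iz_i$ cover $[1,\infty)$. The total is $O(\sqrt{L/\varepsilon})$ when $L\le1/\varepsilon$, and otherwise the first bound applies.

### B. Lower Bound

Now put

$$
L=\Big\lfloor\frac1{3600}\min\Big\{\log\frac1\lambda,\frac1\varepsilon\Big\}\Big\rfloor,\qquad k=\big\lfloor(900L\varepsilon)^{-1/2}\big\rfloor .
$$

Under (a), we have $L\ge1$, $k\ge2$ and $6^LL\lambda\le10^{-3}$.

For $h=0,\dots,L-1$, build the training set of Appendix B-A with $6^hL\lambda$ in place of $\lambda$. Use $d=k$, $r=1/(5k)$, $\beta=1/6$ and the single vector $a_1=0$, so that $P=I$. Write $\gamma_h$ for the scale parameter of this set. Place the $L$ sets on disjoint coordinates, with equally many rows in each. The combined objective at penalty $\mu$ is the average of the $L$ separate objectives at penalty $L\mu$.

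Consider $\mu=\gamma_h^2\theta_j/L\ge\lambda$. By Lemma 4, the exact solution has $x=r_je_j$ in block $h$. In any other block $h'$, the pair $(\tau,x)$ minimizes the sum of (8) and $\theta(\tau^2+\|x\|^2)/2$, where $\theta=6^{h-h'}\theta_j$. There are two cases.

- If $h'<h$, then $\theta\ge3\beta/2\ge\theta_1$. Replace every hinge by its argument. The resulting lower bound is minimized at $\tau=\theta_1\tau_1/\theta\le\tau_1$ and $x=(\beta r/\theta)e_1$. All arguments are positive there, by the estimates in Lemma 4, so this point is the minimizer.
- If $h'>h$, then $\theta\le\beta/4$. Drop the sum in (8). The resulting lower bound is minimized at $\tau=2$ and $x=0$, where the dropped terms vanish, so this point is the minimizer.

Project onto the $L(k-1)$ coordinates $x_2,\dots,x_k$ of all blocks. For $j\ge2$, the exact solution at the penalty indexed by $(h,j)$ becomes $r_j/\gamma_h$ times the corresponding coordinate vector. By (2), the squared distance of an $\varepsilon$-solution from the exact solution, divided by $(r_j/\gamma_h)^2$, is at most

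$$
\frac{2L\varepsilon}{\theta_jr_j^2}\le\frac{3L\varepsilon}{\beta r^2}=450L\varepsilon k^2\le\frac12 .
$$

Let $\mathcal S$ be the projection of a subspace containing $\varepsilon$-solutions at all these penalties. Each of the $L(k-1)$ coordinate vectors $e$ then satisfies $\|P_{\mathcal S}e\|^2\ge1/2$. Consequently,

$$
\dim\mathcal S=\operatorname{tr}P_{\mathcal S}\ge\frac{L(k-1)}2=\Omega\big(\sqrt{L/\varepsilon}\big),
$$

which is the claimed lower bound. ∎

## Appendix D: Derivation of the Subgradient Complexity

### A. Upper Bound

The minimizer $w_\mu$ lies in the ball of radius $1/\mu$, on which the subgradients of $F_\mu$ have norm at most $2$. For a $\mu$-strongly convex function with this subgradient bound, $T$ projected subgradient steps with weighted averaging give error at most $8/(\mu(T+1))$ [23]. One penalty $\mu\le1/\varepsilon$ therefore costs $O(1/(\mu\varepsilon))$ queries, and larger penalties cost none by Lemma 2. Summing over the list, or over the grid (4) with accuracy $\varepsilon/6$, gives $O(N_\varepsilon/(\lambda\varepsilon))$.

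### B. Lower Bound

We combine selection by the penalty with the classical hidden-sign construction [19], [24]. Put

$$
k=\min\big\{N,\lfloor(40\varepsilon)^{-1/2}\rfloor\big\},\qquad m=\Big\lfloor\frac1{64\lambda\varepsilon}\Big\rfloor,\qquad\gamma=\sqrt{10\lambda}.
$$

Let $\varphi_j$ be the tangent line to $(3-\tau)^2/10$ at $\tau_j=1+(j-1/2)/k$. Draw independent uniform signs $\chi_{ji}$ for $j\le k$ and $i\le m$. For $w=(\tau/\gamma,x)\in\mathbb R\times\mathbb R^{km}$, define

$$
f(w)=\Big(\max_{j,i}\big\{\varphi_j(\tau)+\tfrac12\chi_{ji}x_{ji}\big\}\Big)_+ .
$$

This function satisfies (1). Let $\theta_j=(3-\tau_j)/(5\tau_j)$ and $\mu_j=\gamma^2\theta_j\in[\lambda,4\lambda]$. The function $\varphi_j(\tau)+\theta_j\tau^2/2$ is minimized at $\tau_j$. Denoting its minimum by $v_j$, we have

$$
F_{\mu_j}(w)\ge v_j+\tfrac12\max_i\chi_{ji}x_{ji}\qquad\text{for all }w. \tag{13}
$$

At $\tau_j$, the line $\varphi_j$ exceeds zero and every other line by at least $1/(10k^2)\ge4\varepsilon$. Take $\tau=\tau_j$ and $x_{ji}=-8\varepsilon\chi_{ji}$, with all other blocks of $x$ equal to zero. This gives

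$$
V(\mu_j)\le v_j-4\varepsilon+32\mu_jm\varepsilon^2\le v_j-2\varepsilon .
$$

By (13), every $\varepsilon$-solution at $\mu_j$ has $\chi_{ji}x_{ji}<0$ for all $i$. A successful algorithm therefore determines all $km$ signs.

A query is answered as follows. Sort the pairs $(j,i)$ by decreasing $\varphi_j(\tau)+|x_{ji}|/2$, breaking ties in a fixed order. Expose their signs in this order until a pair satisfies $\chi_{ji}x_{ji}=|x_{ji}|$ or the list ends. No later pair can have a larger value, so the exposed signs determine $f(w)$ and a subgradient.

Each newly exposed sign stops the scan with probability at least $1/2$. A query thus exposes at most two new signs in expectation, and the unexposed signs remain independent and uniform. After at most $km/20$ queries, Markov's inequality shows that all signs are exposed with probability at most $0.1$. If some sign is unexposed, the algorithm succeeds with conditional probability at most $1/2$. Its overall success probability is then at most $0.55<2/3$. Hence $\Omega(km)=\Omega(N_\varepsilon/(\lambda\varepsilon))$ queries are necessary. ∎
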